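# Discount Design for Rate-Optimal Look-Ahead Dispatch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Look-ahead dispatch, or model predictive control (MPC), minimizes a weighted sum of forecast costs, executes the first step, and starts over. We determine how to choose the weights when the constraints are known and the costs are forecast.

First, suppose that recovering from a bad state has bounded cost and that forecasts are not revised upward in expectation. We find the exact worst-case per-slot regret of every log-concave discount, without assuming convexity. Second, for strongly convex costs with Lipschitz cost-to-go and unbiased forecasts, we prove a second-order bound under hard convex constraints. In both classes, a cubic discount makes plain MPC minimax optimal among all online algorithms, up to absolute constants, for every nondecreasing profile of forecast error against lead time.

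The customary weights fall short, even for one ramp-limited generator with exact forecasts of time-varying prices. With a long window of $N$ slots, undiscounted MPC has worst-case per-slot regret $\Omega(1)$ for linear costs and $\Omega(1/N)$ for quadratic costs. The cubic discount achieves $O(1/N)$ and $O(1/N^2)$. Every geometric discount misses these rates by at least a logarithmic factor.

**Categories and Subject Descriptors**
G.1.6 [Optimization]: Convex programming, Stochastic programming

**General Terms**
Economic dispatch, Model predictive control, Discounting, Regret

## 1. INTRODUCTION

A generator that changes its output slowly has to be positioned before it is needed. Grid operators therefore plan several slots ahead, and replan whenever the wind and price forecasts change. The procedure is simple, but it never completes a plan, so it can postpone a necessary move indefinitely.

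Narayanaswamy, Garg and Jayram [1] proposed discounting the window geometrically. For a fixed generator with exact lookahead $L$, they proved per-slot regret $O(\log L/L)$ against the clairvoyant schedule. They also reported simulations in which discounting beat the undiscounted rule. Their work raises three questions:

1. Is discounting necessary?
2. Can a varying discount factor do better?
3. What is the best possible use of a given forecaster?

We answer these questions in the worst-case sense, for two classes of systems defined in Section 3.

- **An exact formula (Theorem 3).** Suppose recovery costs at most $\Gamma$, and forecasts are consistent with error at most $e_k$ at lead $k$. MPC with log-concave weights $w_k$ has worst-case per-slot regret exactly
$$\sum_k (w_k-w_{k+1})\Big(\Gamma\,\frac{w_k-w_{k+1}}{w_k}+e_k\Big).$$

- **A second-order bound (Theorem 5).** Suppose costs are strongly convex, the cost-to-go is Lipschitz, and forecasts are unbiased. For weights that are convex and log-concave, an analogous upper bound holds with the last factor squared.

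- **Optimality among all algorithms (Theorem 8).** In the two classes the minimax per-slot regret has order $1/H$ and $1/H^2$, where $H$ is an explicit effective horizon of the forecaster. MPC with a cubic discount over $H$ slots attains both rates. It needs no terminal cost, memory, clock or randomization.

- **Failure of the usual weights (Theorem 6).** Undiscounted and geometrically discounted MPC miss these rates in the single-generator model of [1].

### 1.1 Need for a designed discount

The table gives the worst-case per-slot regret for one fixed generator that takes at least three slots to ramp fully. Prices vary within a fixed band, forecasts are exact, and the window $N=L+1$ is large.

| Algorithm | Linear generation cost | Quadratic generation cost |
|---|---|---|
| Undiscounted MPC | $\Omega(1)$ | $\Omega(1/N)$ |
| Best geometric discount | $\Theta(\log N/N)$ | $\Omega(\log^2N/N^2)$ |
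| Cubic discount | $\Theta(1/N)$ | $\Theta(1/N^2)$ |
| Any online algorithm | $\Omega(1/N)$ | $\Omega(1/N^2)$ |

Changing only the objective weights therefore improves the worst case by a factor of order $N$.

## 2. RESEARCH METHODOLOGY AND CONTRIBUTIONS

The analysis in [1] builds on the discounting algorithm of Jayram et al. [2]. We also use the value of the current plan as a potential. Other finite-lookahead guarantees change the control loop by resetting it [2], or by averaging plans to which the algorithm has committed [3, 4, 5]. In particular, Badiei, Li and Wierman [3] give asymptotically tight bounds for averaging under ramp constraints, and Chen et al. [4] study commitment under noisy predictions. We keep the ordinary loop.

For smooth strongly convex problems with switching costs, regret can decay exponentially in the lookahead [6]. Lin et al. [7] handle hard constraints and prediction errors, provided that perturbations of the optimal plan decay summably and the errors are small. Theorem 5 needs neither condition.

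The failure of receding horizons is known for multidimensional switching costs [5] and for periodic economic MPC [8]. Our bad instances use the postponement effect of [8]. Theorem 6 produces it with one convex generator and quantifies it under strong convexity. Schwenkel et al. [9, 10] introduced linear and more general discounts for time-invariant systems with an optimal periodic orbit, and proved that the loss vanishes as the horizon grows. The choice of the best discount is left open in [10].

Backward induction with a varying discount factor is Halpern's anchored iteration for the Bellman operator. Its $O(1/N)$ residual is due to Sabach and Shtern [11]. Contreras and Cominetti [12] found tight bounds and optimal coefficients, and Lee and Ryu [13] treated time-invariant average-reward problems. The error-free cases of Theorem 3 and Corollary 4 are online counterparts of those results. The main additions here are the exact forecast-error term, the second-order theorem, optimality for every nondecreasing error profile, and the single-generator separations.

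Section 3 describes the model. Sections 4 and 5 analyse general and strongly convex costs. Section 6 gives the lower bounds and the optimality theorem.

## 3. MODEL DESCRIPTION

The dispatch $\theta_t$ lies in a compact metric space $X$. The allowed moves in slot $t$ form a known closed set $K_t\subseteq X\times X$, and every state has an allowed move. A move has a continuous cost $c_t(\theta_{t-1},\theta_t)$. Slots after $T$ have zero cost and zero forecasts.

Let $V_t(\theta)$ be the least cost, in hindsight, of slots $t+1,\dots,T$ starting from $\theta$. The regret is
$$R_T=\sum_{t=1}^T c_t(\theta_{t-1},\theta_t)-V_0(\theta_0).$$
The *per-slot regret* of an algorithm on a class of instances is $\limsup_{T\to\infty}\sup\,\mathbb E R_T/T$, where the supremum is over the class.

Costs may be random. Let $\mathcal F_t$ be the information available when $\theta_t$ is chosen. For $0\le k\le L$, the algorithm receives at time $s-k$ a continuous forecast $\hat c_{s,k}$ of $c_s$, with $\hat c_{s,0}=c_s$. On each instance, costs and forecasts are bounded. Forecasts are *consistent* if, for every move and $1\le k\le L$,
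$$\mathbb E[\hat c_{s,k-1}\mid\mathcal F_{s-k}]\le \hat c_{s,k}.\tag{1}$$
They are *unbiased* if equality holds. By continuity, (1) also holds at any $\mathcal F_{s-k}$-measurable move.

Exact lookahead on an arbitrary deterministic sequence, as in [1], is unbiased. So are the conditional expected costs of any stochastic process, as in martingale forecast models [14]. Deterministic forecasts whose revision at lead $k$ has oscillation at most $v_k$ become consistent after adding constants, with error at most $v_1+\dots+v_k$.

Fix an error profile $0=e_0\le e_1\le\dots\le e_L$, and put $e_{L+1}=\infty$. We study two classes, with parameters $\Gamma,\Lambda,\mu>0$.

**Class B (bounded recovery).** For all $t$, $\sup V_t-\inf V_t\le\Gamma$. Forecasts are consistent, and $\mathbb E\max(\hat c_{s,k}-c_s)\le e_k$.

**Class C (curvature).** The sets $X\subset\mathbb R^n$ and $K_t$ are convex, $c_t(\theta,\theta')-\frac\mu2\|\theta'\|^2$ is convex, and every $V_t$ is $\Lambda$-Lipschitz. Forecasts are unbiased. The error $\hat c_{s,k}-c_s$ depends only on $\theta'$, and its Lipschitz constant has second moment at most $e_k^2$. Norms are Euclidean.

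A generator fleet has $X=\prod_i[0,\theta^i_{\max}]$ and ramp limits $|\theta^i_t-\theta^i_{t-1}|\le R_i$. Its slot cost depends only on $\theta_t$. Put $\Delta=\max_i\lceil\theta^i_{\max}/R_i\rceil$.

**Lemma 1.** *If each slot cost of a fleet varies by at most $C_{\max}$, we may take $\Gamma=(\Delta-1)C_{\max}$. If each is $G$-Lipschitz, we may take $\Lambda=(\Delta-1)G$.*

**Proof.** Starting from $\theta$, move each generator as close as its ramp limit permits to the optimal path from $\tilde\theta$. In each coordinate the gap neither grows nor changes sign. While the gap is nonzero, the generator moves at full speed in one direction. Hence the paths agree from the $\Delta$-th slot on. Comparing the first $\Delta-1$ costs bounds $V_t(\theta)-V_t(\tilde\theta)$. ∎

The dispatch cost of [1], with net load $x_t$, is
$$\sum_i\big(a_i(\theta^i)^2+b_i\theta^i\big)+\lambda^{buy}_t\Big(x_t-\sum_i\theta^i\Big)^+-\lambda^{sell}_t\Big(\sum_i\theta^i-x_t\Big)^+,\tag{2}$$
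up to a constant. Lemma 1 applies when prices are bounded. If $\lambda^{buy}_t\ge\lambda^{sell}_t$ and all $a_i>0$, the convexity condition of Class C holds with $\mu=2\min_i a_i$.

## 4. GENERATOR SCHEDULING WITH A GENERAL DISCOUNT

A *discount* is a sequence $1=w_0\ge\dots\ge w_{N-1}>w_N=0$ with $N\le L+1$. At time $t$, the algorithm $\mathrm{MPC}(w)$ finds a feasible plan $z_0,\dots,z_{N-1}$ from $z_{-1}=\theta_{t-1}$ that minimizes
$$\sum_{k=0}^{N-1}w_k\,\hat c_{t+k,k}(z_{k-1},z_k).$$
It then sets $\theta_t=z_0$. Ties may be broken in any $\mathcal F_t$-measurable way.

Define
$$u_k=w_k-w_{k+1},\qquad r_k=u_k/w_k,\qquad r_{-1}=0.$$
The numbers $u_k$ sum to one. We call $r_k$ the *discount rate* at lead $k$, and note that $r_{N-1}=1$. The discount is *log-concave* if $r_k$ is nondecreasing, and *convex* if $u_k$ is nonincreasing.

Sums over leads run from $0$ to $N-1$ unless indicated. Exchanging the order of summation gives
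$$\sum_k(r_k-r_{k-1})\sum_{j\ge k}w_j\alpha_j=\sum_ju_j\alpha_j.\tag{3}$$

### 4.1 The cost of replanning

Let $W_{t,k}(\theta)$ be the minimum of $\sum_{j\ge k}w_j\hat c_{t+j,j}$ over paths that are at $\theta$ just before slot $t+k$. The value of the plan at time $t$ is $\Phi_t=W_{t,0}(\theta_{t-1})$, and $\Phi_{T+1}=0$.

**Lemma 2.** *Let $z$ be the plan at time $t$. Then*
$$c_t(\theta_{t-1},\theta_t)+\Phi_{t+1}-\Phi_t\le\sum_k(r_k-r_{k-1})\,W_{t+1,k}(z_k)+M_t,$$
*where $M_t=\sum_{k\ge1}w_k(\hat c_{t+k,k-1}-\hat c_{t+k,k})(z_{k-1},z_k)$. For consistent forecasts, $\mathbb EM_t\le0$.*

**Proof.** Write $F_k=W_{t+1,k}(z_k)$, so that $F_0=\Phi_{t+1}$. For $k\le N-2$, following $z$ for one step gives
$$F_k-F_{k+1}\le w_k\,\hat c_{t+k+1,k}(z_k,z_{k+1}).$$
Multiply by $1-r_k\ge0$ and sum. Since $r_{N-1}=1$, the left side becomes $F_0-\sum_k(r_k-r_{k-1})F_k$. Since $(1-r_k)w_k=w_{k+1}$, the right side becomes $\Phi_t-c_t(\theta_{t-1},\theta_t)+M_t$. The last claim follows from (1), because $z$ is $\mathcal F_t$-measurable. ∎

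In the analysis we may subtract one constant from $c_s$ and all of its forecasts, even a constant that depends on the future. This leaves the plans, the regret, the forecast errors and $M_t$ unchanged.

### 4.2 The exact regret

**Theorem 3.** *Let $\rho_1(w)=\sum_ku_k(\Gamma r_k+e_k)$. On Class B, the per-slot regret of $\mathrm{MPC}(w)$ is at least $\rho_1(w)$ for every discount. If $w$ is log-concave, it equals $\rho_1(w)$, and*
$$\mathbb ER_T\le T\rho_1(w)+2\Gamma+\sum_kw_ke_k.$$

**Proof.** *Upper bound.* Subtract $\sup V_{s-1}-\sup V_s$ from the cost of slot $s$. Then $-\Gamma\le V_s\le0$ for all $s$. Along a path from $\theta$ that is optimal in hindsight, $c_s=V_{s-1}-V_s$. Summation by parts along this path gives
$$\sum_{j\ge k}w_jc_{t+j}=w_kV_{t+k-1}(\theta)-\sum_{j\ge k}u_jV_{t+j}\le\Gamma\sum_{j\ge k}w_jr_j.$$
Therefore, for all $\theta$,
$$W_{t,k}(\theta)\le\sum_{j\ge k}w_j\big(\Gamma r_j+\max(\hat c_{t+j,j}-c_{t+j})\big).$$

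The coefficients $r_k-r_{k-1}$ in Lemma 2 are nonnegative. By (3),
$$\mathbb E[c_t+\Phi_{t+1}-\Phi_t]\le\rho_1(w).$$
Sum over $t$, and use $\mathbb E\Phi_1\le\Gamma+\sum_kw_ke_k$ and $V_0\ge-\Gamma$.

*Lower bound.* Fix $0\le\rho<\rho_1(w)$ and put $\beta_k=\Gamma r_k+e_k$. Take states $0,1,\dots,N$ and $\star$, and start at $0$. The allowed moves are:

- $0\to0$, at cost $\rho$;
- $k\to k+1$ for $k<N$, at cost $\beta_k$;
- $k\to\star$ for $k\le N$, at cost $\Gamma$;
- $\star\to\star$, at cost $0$.

The forecast at lead $k$ adds $e_k$ to each move ending in $\star$. These forecasts are consistent and $0\le V_t\le\Gamma$, so the instance is in Class B.

Suppose the algorithm is at $0$ and its window ends by slot $T$. Entering $\star$ at lead $k$ has weighted cost
$$w_k\Gamma+\sum_{j\ge k}w_je_j=\sum_{j\ge k}w_j\beta_j$$
from that lead on. Thus every plan that leaves $0$ immediately costs $J=\sum_jw_j\beta_j$. Waiting one slot and then moving through $1,2,\dots$ costs
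$$\rho+\sum_kw_{k+1}\beta_k=J+\rho-\rho_1(w)<J.$$
The algorithm therefore keeps waiting, and $R_T\ge\rho(T-N+1)-\Gamma$. Let $\rho\uparrow\rho_1(w)$. ∎

With exact forecasts and $N=L+1$, the formula gives the following values.

| Discount | $\rho_1(w)/\Gamma$ |
|---|---|
| $w_k=1$ | $1$ |
| $w_k=\gamma^k$ | $(1-\gamma)(1-\gamma^L)+\gamma^L$, at best $\Theta(\log L/L)$ |
| $w_k=1-k/N$ | $\frac1N\sum_{m=1}^N\frac1m$ |

### 4.3 Matching the discount to the forecaster

**Corollary 4.** *Suppose the increments $v_k=e_k-e_{k-1}$, $1\le k\le L$, are nondecreasing. An optimal discount on Class B has rates*
$$r_L=1,\qquad r_{k-1}=\min\Big\{1,\ r_k-\frac{r_k^2}2+\frac{v_k}{2\Gamma}\Big\},\tag{4}$$
*with the window ending at the first rate equal to one. Its per-slot regret is $\Gamma r_0(2-r_0)$.*

**Proof.** With $v_0=0$, we have $\rho_1(w)=\sum_kw_k(\Gamma r_k^2+v_k)$. The least normalized tails of this sum satisfy $J_L=\Gamma+v_L$ and
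$$J_k=v_k+\min_{0\le r\le1}\{\Gamma r^2+(1-r)J_{k+1}\}.$$
The minimizer is $r_k=\min\{1,J_{k+1}/(2\Gamma)\}$, and $J_k=v_k+\Gamma r_k(2-r_k)$. This gives (4).

The map $r\mapsto r-r^2/2$ is increasing on $[0,1]$, so backward induction gives $r_{k-1}\le r_k$. The minimizer of $\rho_1$ is thus log-concave, and Theorem 3 completes the proof. ∎

If $v_k=v\in(0,\Gamma]$, the rates far from the end of the window approach $\sqrt{v/\Gamma}$. Geometric discounting is therefore the limiting optimum when forecast error grows linearly with lead time.

If $v_k=0$, then $1/r_{k-1}-1/r_k=1/(2-r_k)$. Hence $r_0\sim2/L$, and the regret is $(4+o(1))\Gamma/L$. With Lemma 1, this removes the logarithm from the guarantee of [1].

## 5. GENERATOR SCHEDULING WITH STRONGLY CONVEX COSTS

Theorem 3 charges a first-order loss for discounting and for forecast error. Curvature makes both losses second order, although the costs may have kinks and the constraints may bind in every slot.

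**Theorem 5.** *Let $w$ be convex and log-concave, and let $\rho_2(w)=\sum_ku_k(\Lambda r_k+e_k)^2$. On Class C, $\mathrm{MPC}(w)$ satisfies*
$$\mathbb ER_T\le\frac{685}{\mu}\,T\rho_2(w)+\frac8\mu\sum_kw_k(\Lambda r_k+e_k)^2.$$

**Proof.** We rewrite the costs using prices that support the clairvoyant path. Discounting and forecast error then appear as a perturbation whose slope at lead $k$ has root mean square at most $\Lambda r_k+e_k$. Optimality of every tail of a plan bounds its weighted distance from the clairvoyant path. Lemma 2 converts this into a bound on the executed costs. Appendix A gives the full argument. ∎

The *cubic discount* of length $N$ is
$$w_k=\frac{m(m+1)(m+2)}{N(N+1)(N+2)},\qquad m=N-k.$$
It has $r_k=3/(m+2)$ and $u_k=3m(m+1)/[N(N+1)(N+2)]$, so it is convex and log-concave. Direct summation gives
$$\sum_ku_kr_k\le\frac9{2N},\qquad\sum_ku_kr_k^2\le\frac{27}{N^2}.\tag{5}$$

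## 6. LOWER BOUNDS AND OPTIMALITY

The lower bounds in this section use one generator with cost (2), $a\ge0$, ramp limit $R$ and capacity $\theta_{\max}\ge3R$. The net load is zero. The selling price lies in $[b-P,\ b+4aR+P]$ for a fixed $P>0$. A quotient with $a=0$ in its denominator is read as $+\infty$.

### 6.1 Undiscounted and geometric weights

**Theorem 6.** *Let forecasts be exact, let $N\ge4(\Delta+1)$, and let $w_k=\gamma^k$ for $k<N$, where $0<\gamma\le1$. On the instances above, the per-slot regret of $\mathrm{MPC}(w)$ is at least*
$$\frac{P\gamma^{2N}}{16}\min\Big\{R,\frac{P\gamma^{2N}}{16aN}\Big\}.\tag{6}$$
*If $\gamma<1$, it is also at least*
$$\frac{(1-\gamma)P}8\min\Big\{R,\frac{(1-\gamma)P}{8a}\Big\}.\tag{7}$$
*For a fixed generator and price band, the regret at $\gamma=1$ is therefore $\Omega(1)$ if $a=0$ and $\Omega(1/N)$ if $a>0$. Uniformly in $\gamma$, it is $\Omega(\log N/N)$ and $\Omega(\log^2N/N^2)$, respectively.*

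**Proof.** Appendix B proves (6) and (7). If $1-\gamma\ge(\ln N)/(16N)$, the uniform bounds follow from (7). Otherwise $\gamma^{2N}\ge e^{-4N(1-\gamma)}\ge N^{-1/4}$, and (6) gives the stronger bounds $\Omega(N^{-1/4})$ and $\Omega(N^{-3/2})$. ∎

### 6.2 Arbitrary online algorithms

**Lemma 7.** *For each $1\le n\le L+1$, there are random instances of the above form with unbiased forecasts, such that:*

- *forecasts at leads below $n$ are exact;*
- *every forecast error is zero or of the form $\pm\frac P{4n}(\theta-y)$, with $y\in\{R,2R\}$;*
- *every online algorithm, even one that is randomized and knows the distribution, has per-slot regret at least*
$$\frac P{16n}\min\Big\{\frac R2,\frac P{16an}\Big\}.$$

The proof is in Appendix B. Define the *effective horizon*
$$H=\min\{n\ge1:\ ne_n\ge\Gamma\}$$
on Class B, and use $\Lambda$ in place of $\Gamma$ on Class C. Always $H\le L+1$, with equality for exact forecasts.

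**Theorem 8.** *For every $L$ and every nondecreasing error profile, the least per-slot regret of any online algorithm is*
$$\Theta\Big(\frac\Gamma H\Big)\ \text{on Class B},\qquad\Theta\Big(\frac{\Lambda^2}{\mu H^2}\Big)\ \text{on Class C}.$$
*The implied constants are absolute. MPC with the cubic discount of length $H$ attains both rates.*

**Proof.** On Class B, minimality of $H$ gives $e_k\le2\Gamma/H$ for $k<H$. By (5), $\rho_1\le13\Gamma/(2H)$. On Class C, the same argument and Minkowski's inequality give $\rho_2\le(\sqrt{27}+2)^2\Lambda^2/H^2$. Theorems 3 and 5 yield the upper bounds.

For the lower bounds, apply Lemma 7 with $n=H$ and $\theta_{\max}=3R$, so that $\Delta=3$.

For Class B, take $a=0$ and $6PR=\Gamma$. Each slot cost varies by at most $3PR$, so Lemma 1 gives the recovery bound. Errors occur only at leads $k\ge H$, and are at most $PR/(2H)\le\Gamma/H\le e_k$. The per-slot regret is at least $\Gamma/(192H)$.

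For Class C, take $a=\mu/2$, $P=\Lambda/4$ and $R=P/(8a)$. The slot costs have Lipschitz constant at most $P+6aR\le2P$, so $V_t$ is $\Lambda$-Lipschitz. Error slopes are at most $P/(4H)\le e_H$. The per-slot regret is at least $\Lambda^2/(2048\mu H^2)$. ∎

For example, let $e_k=\varepsilon\sqrt k$ with small $\varepsilon$ and sufficiently long lookahead. The two rates are $\Gamma^{1/3}\varepsilon^{2/3}$ and $\Lambda^{2/3}\varepsilon^{4/3}/\mu$.

## 7. CONCLUSIONS AND FUTURE WORK

On both classes, the worst-case value of a forecaster is determined up to constants by its effective horizon. Ordinary look-ahead dispatch obtains that value with a cubic discount, whereas equal or geometric weights can fail to do so.

The results have limits. The constants in Theorems 5 and 8 are large and have not been optimized. Theorem 3 is exact for Class B as a whole, and a particular grid may do better. Inserting a noisy point forecast of wind into (2) need not give an unbiased cost forecast, although taking the expectation of (2) does. Uncertain constraints, and learning the error profile online, remain open.

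## APPENDIX

## A. PROOF OF THEOREM 5

Let $y$ be the clairvoyant path, with $y_0=\theta_0$. Subtract $c_s(y_{s-1},y_s)$ from the cost of slot $s$, so that $V_s(y_s)=0$. Put $d_s(\theta)=\|\theta-y_s\|$ for $s\le T$, and $d_s=0$ for $s>T$. The first step is the classical support-price construction [15].

**Lemma 9.** *There are affine functions $\pi_s$, with $|\pi_s|\le\Lambda d_s$ and $\pi_s=0$ for $s\ge T$, such that on $K_s$*
$$\ell_s(\theta,\theta'):=c_s(\theta,\theta')-\pi_{s-1}(\theta)+\pi_s(\theta')\ge\tfrac\mu2d_s(\theta')^2.$$

**Proof.** Each $V_s$ is convex. Extend it to a convex $\Lambda$-Lipschitz function on $\mathbb R^n$, using the zero function for $V_T$. We choose $p_s\in\partial V_s(y_s)$ inductively, starting with any such $p_0$, and set $\pi_s(\theta)=p_s\cdot(\theta-y_s)$.

On $K_s$,
$$c_s(\theta,\theta')+V_s(\theta')\ge V_{s-1}(\theta)\ge\pi_{s-1}(\theta),$$
with equality at $(y_{s-1},y_s)$. Since $V_s$ is finite everywhere, the subdifferential sum rule gives $p_s\in\partial V_s(y_s)$ for which this pair minimizes $\ell_s$ on $K_s$. The minimum is zero, and strong convexity in $\theta'$ gives the quadratic growth. For $s>T$, both sides of the claim vanish. ∎

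Telescoping along the executed path gives
$$R_T=\sum_{t=1}^Tc_t=\sum_{t=1}^T\ell_t\ge\frac\mu2\sum_{t=1}^Td_t(\theta_t)^2.\tag{8}$$

**Step 1: the value of a tail.** Let $\varepsilon_{t,j}$ be the Lipschitz constant of the error $\hat c_{t+j,j}-c_{t+j}$, and let $m_{t,j}$ be its value at $y_{t+j}$. Both vanish if $j=0$ or $t+j>T$. Put
$$\beta_{t,j}=\Lambda r_j+\varepsilon_{t,j},\qquad A_t=\sum_ju_j\beta_{t,j}^2.$$
Then $\mathbb E\beta_{t,j}^2\le(\Lambda r_j+e_j)^2$, so $\mathbb EA_t\le\rho_2$.

For any path that is at $\theta$ before slot $t+k$, summation by parts gives
$$\sum_{j\ge k}w_j\hat c_{t+j,j}=w_k\pi_{t+k-1}(\theta)+\sum_{j\ge k}w_jm_{t,j}+\sum_{j\ge k}w_j(\ell_{t+j}+q_j),\tag{9}$$
where $q_j=-r_j\pi_{t+j}+(\hat c_{t+j,j}-c_{t+j})-m_{t,j}$. Since $|q_j|\le\beta_{t,j}d_{t+j}$, Lemma 9 and Young's inequality give
$$\frac{\ell_{t+j}}2-\frac{\beta_{t,j}^2}\mu\le\ell_{t+j}+q_j\le2\ell_{t+j}+\frac{\beta_{t,j}^2}{2\mu}.\tag{10}$$

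Let $U_{t,k}(\theta)$ be the minimum over paths of the last sum in (9). Along the continuation from $\theta$ that is optimal in hindsight, the nonnegative terms $\ell_s$ sum to
$$V_{t+k-1}(\theta)-\pi_{t+k-1}(\theta)\le2\Lambda d_{t+k-1}(\theta).$$
Using this path, the upper bound in (10), and $w_j\le w_k$, we obtain
$$U_{t,k}(\theta)\le4\Lambda w_kd_{t+k-1}(\theta)+\frac1{2\mu}\sum_{j\ge k}w_j\beta_{t,j}^2.\tag{11}$$

**Step 2: the distance of a plan from $y$.** For the plan $z$ at time $t$, write $\bar d_k=d_{t+k}(z_k)$ and $\bar\ell_k=\ell_{t+k}(z_{k-1},z_k)$. Its tail from lead $k$ attains $U_{t,k}(z_{k-1})$. By (10) and (11),
$$\sum_{j\ge k}w_j\bar\ell_j\le8\Lambda w_k\bar d_{k-1}+\frac3\mu\sum_{j\ge k}w_j\beta_{t,j}^2.\tag{12}$$

Define
$$D_t=\Lambda r_0\bar d_0+\sum_{k\ge1}u_k\beta_{t,k}\bar d_k.$$
For $k\ge1$, convexity of $w$ says that $r_k-r_{k-1}\le r_kr_{k-1}$. It follows that $r_k\le2r_{k-1}$. Since also $r_{k-1}\le r_k$,
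$$\Lambda\sum_kw_k(r_k-r_{k-1})\bar d_k\le D_t.\tag{13}$$

Apply (12) at $k+1$, multiply by $r_k-r_{k-1}$, and sum over $0\le k\le N-2$. Using (13),
$$\sum_{j\ge1}u_j\bar\ell_j\le2\sum_{j\ge1}w_jr_{j-1}\bar\ell_j\le16D_t+\frac{6A_t}\mu.$$
Young's inequality also gives $\beta_{t,k}\bar d_k\le\bar\ell_k/32+16\beta_{t,k}^2/\mu$. Hence
$$D_t\le\Lambda r_0\bar d_0+\frac{D_t}2+\Big(\frac3{16}+16\Big)\frac{A_t}\mu,$$
and so
$$D_t\le2\Lambda r_0\,d_t(\theta_t)+33A_t/\mu.\tag{14}$$

**Step 3: the forecast error along $y$.** The path $y$ depends on the future, so $m_{t,j}$ need not have mean zero. The point $z_j$, however, is $\mathcal F_t$-measurable. By unbiasedness, the error at $z_j$ has mean zero. Therefore
$$\mathbb Em_{t,j}\le\mathbb E[\varepsilon_{t,j}\bar d_j],\qquad\mathbb E\sum_ju_jm_{t,j}\le\mathbb ED_t.\tag{15}$$

**Step 4: the closed loop.** By (9) and (11),
$$W_{t+1,k}(z_k)\le5\Lambda w_k\bar d_k+\sum_{j\ge k}w_j\Big(m_{t+1,j}+\frac{\beta_{t+1,j}^2}{2\mu}\Big).$$
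Lemma 2, together with (3) and (13), gives
$$c_t+\Phi_{t+1}-\Phi_t\le5D_t+\sum_ju_jm_{t+1,j}+\frac{A_{t+1}}{2\mu}+M_t.$$
Take expectations and sum over $t\le T$. By (14), (15) and $m_{T+1,j}=0$,
$$\mathbb ER_T\le\mathbb E\Phi_1+12\Lambda r_0\sum_{t=1}^T\mathbb Ed_t(\theta_t)+198.5\,T\rho_2/\mu.$$

We have $12\Lambda r_0d\le\mu d^2/4+144\Lambda^2r_0^2/\mu$. Also $\Lambda^2r_0^2\le\rho_2$, because the rates are nondecreasing and the $u_k$ sum to one. By (8), the terms $\mu d^2/4$ total at most $R_T/2$. Thus
$$\mathbb ER_T\le2\,\mathbb E\Phi_1+685\,T\rho_2/\mu.$$

Finally, put $B=\sum_jw_j(\Lambda r_j+e_j)^2$. At $t=1$ we have $\bar d_{-1}=0$. Equations (15) and (12) give
$$\mathbb E\sum_jw_jm_{1,j}\le\mathbb E\sum_jw_j\Big(\bar\ell_j+\frac{\beta_{1,j}^2}{2\mu}\Big)\le\frac{7B}{2\mu}.$$
With (9) and (11), this yields $\mathbb E\Phi_1\le4B/\mu$. ∎

## B. LOWER BOUNDS FOR ONE GENERATOR

Each construction specifies a reference path $y_t\in[0,2R]$ and slopes $|s_t|\le P$. Write $h_t=\theta_t-y_t$. The selling price $b+2ay_t-s_t$ lies in the permitted band and makes the slot cost
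$$ah_t^2+s_th_t,$$
up to a constant that we drop. When $y_t-y_{t-1}=\sigma_tR$ with $\sigma_t=\pm1$, the ramp constraint is
$$0\le-\sigma_t(h_t-h_{t-1})\le2R.\tag{16}$$

### B.1 Proof of (6)

We repeat a block with slots $1,\dots,2N-1$, allowing any state at its start. For $1\le t\le N$, set $\sigma_t=\sigma_{t+N}=(-1)^{t-1}$. Starting from $y_0=0$, these directions keep $y_t$ in $[0,2R]$. Define
$$\eta=\frac{P\gamma^{2N}}{8N},\qquad S_t=\sigma_{t+1}\eta(2N+t),\qquad s_t=\gamma^{-t}(S_t-S_{t-1}),\qquad\delta=\min\Big\{R,\frac\eta{2a}\Big\}.$$
Then $|s_t|\le P$. We claim that for $2\le t\le N$, the executed offsets satisfy
$$h_t\ge\min\{\delta,h_{t-1}+2R\}\quad(t\text{ even}),\qquad h_t\le\max\{0,h_{t-1}-2R\}\quad(t\text{ odd}).\tag{17}$$

Suppose the first inequality fails. In the plan made at time $t$, let $t,\dots,j$ be the maximal initial run of offsets below $\delta$. If the run fills the window, then $\sigma_{j+1}=\sigma_{t+N}=-1$. Otherwise the offset increases at $j+1$, and (16) again gives $\sigma_{j+1}=-1$.

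Raising the whole run slightly is feasible, by (16) and because its generation levels are below $3R$. The derivative of the planning objective, multiplied by $\gamma^t$, is
$$S_j-S_{t-1}+\sum_{i=t}^j2a\gamma^ih_i=\sum_{i=t}^j(2a\gamma^ih_i-\eta)<0.$$
This contradicts optimality.

If the second inequality fails, take the maximal initial run of positive offsets. Now $\sigma_{j+1}=+1$, and the derivative is $\sum_{i=t}^j(2a\gamma^ih_i+\eta)>0$. Lowering the run slightly is feasible and improves the plan. This proves (17).

Consider an even $t$ with $2\le t\le N-1$. Since $h_{t-1}\ge-R$, (17) gives $h_t\ge\delta$, and then $h_t-h_{t+1}\ge\delta$. Call $t$ *good* if also $h_t-h_{t-1}\ge\delta$.

By (16) and (17), $h_{t+1}^+\le h_{t-1}^+$. If $t$ is not good, then $h_{t-1}>0$ and $h_{t+1}^+\le(h_{t-1}-R)^+$. This can happen at most $\Delta$ times. A block therefore has at least $N/2-1-\Delta\ge N/4$ good slots.

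Lower the executed schedule by $\delta$ at every good slot. These slots are nonadjacent, so the three inequalities above show that the new schedule is feasible. Each change saves at least $s_t\delta\ge4N\eta\delta=P\gamma^{2N}\delta/2$. Dividing the total saving by the block length proves (6). ∎

### B.2 Proof of (7)

Start at $\theta_0=R$. In odd slots take $y_t=0$ and $s_t=(1+\gamma)P/2$. In even slots take $y_t=R$ and $s_t=-P$.

For odd $t$, feasibility gives $h_t\ge0$ and $h_{t+1}\le h_t$. The discounted linear cost of this pair of slots is a positive multiple of
$$\tfrac{1-\gamma}2\,h_t+\gamma(h_t-h_{t+1}).$$
This is positive unless both offsets vanish. An unpaired last odd slot also has positive cost unless its offset vanishes. The same holds for an unpaired first even slot when the preceding offset is zero. By induction, MPC keeps $h_t=0$ and pays zero.

The constant offset $\delta=\min\{R,(1-\gamma)P/(8a)\}$ is feasible. Its cost per pair is
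$$2a\delta^2-\tfrac12(1-\gamma)P\delta\le-\tfrac14(1-\gamma)P\delta.$$
This proves (7). ∎

### B.3 Proof of Lemma 7

Start the generator and the reference at $R$, and use blocks with slots $k=0,\dots,2n-1$. The reference stays still at $k=0$, and alternates between $R$ and $2R$ at each later step of the block. Set $S_{k-1}=\sigma_kP/4$ for $1\le k\le2n-1$, and $S_{-1}=S_{2n-1}=0$.

Each block has an independent uniform sign $\zeta$, revealed just after its first decision. Put
$$s_k=S_k-S_{k-1}+\zeta\,\frac P{4n}\,\mathbf 1[k\ge n].$$
Let the forecasts be the conditional expected costs. They are unbiased, and their errors have the stated form and occur only at leads of at least $n$.

Let $Z=\sum_{k=1}^{2n-1}|h_k-h_{k-1}|$. Summation by parts and (16) give
$$\sum_{k=0}^{2n-1}(S_k-S_{k-1})h_k=\frac P4Z.$$
Since $|h_k-h_0|\le Z$, the remaining linear terms total at least $\frac P4(\zeta h_0-Z)$. The block therefore costs at least $\frac P4\zeta h_0$. This has mean zero for every online algorithm.

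Let $\delta=\min\{R/2,P/(16an)\}$. The clairvoyant can use $h_k=-\zeta\delta$ throughout each block, because the reference stays still between blocks and $2\delta\le R$. Its block cost is
$$2na\delta^2-P\delta/4\le-P\delta/8.$$
Dividing by $2n$ proves the lemma. ∎
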